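# Limits of the Discrete Maximum Principle at Local Minima for Control-Affine Systems with Controls in Convex Position

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mingaleeva and Shvartsman stated a maximum principle and a second-order condition for local minima of a discrete optimal control problem with convex velocity sets. We show that both can fail when the minimum is local with respect to the control. We then determine their range of validity for control-affine systems whose compact control set $U$ consists of extreme points of its convex hull. Both conditions (the second with a sign corrected) hold for all such systems with $n$ state variables if and only if the convex hull has no face of dimension $1,\dots,n$. Convexity of all linear images of $U$ in $\mathbb R^{n+1}$ is sufficient for this, while convexity of all images in $\mathbb R^n$ is insufficient for every $n$. For $n\ge2$, among compact smooth submanifolds without boundary of Euclidean spheres whose linear images in $\mathbb R^n$ are all convex, the least dimension of a control set for which the maximum principle can fail is $2n-2$ if $n=2,3,5,9$, and $2n-1$ otherwise.

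## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

Numerical methods usually produce controls that are optimal only among nearby controls, whereas the maximum principle compares a control value with all admissible ones. We study when convexity of the velocity sets closes this gap in the problem

$$
\begin{aligned}
&\varphi(x(N+1))\to\min,\\
&x(t+1)=f(t,x(t),u(t)),\quad x(0)=x_0,\\
&u(t)\in U(t)\subset\mathbb R^m,\quad t\in[0,N]:=\{0,\dots,N\},
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$. Following [1], we call an admissible process $(\bar x,\bar u)$ *locally optimal* if no admissible process $(x,u)$ close to it in both components has a smaller cost. It is *strictly locally optimal* if all other such processes have a larger cost.

We assume throughout that $\varphi$ and $f(t,\cdot,\bar u(t))$ are differentiable near $\bar x(N+1)$ and $\bar x(t)$, respectively, and twice differentiable at these points. Put $H(t,x,u,p)=p^Tf(t,x,u)$, and define $p$ and $\Psi$ by

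$$p(t)=H_x(t),\qquad p(N+1)=-\varphi_x(\bar x(N+1)),\tag{2}$$

$$\Psi(t)=f_x^T(t)\Psi(t+1)f_x(t)-H_{xx}(t),\qquad \Psi(N+1)=\varphi_{xx}(\bar x(N+1)).\tag{3}$$

The derivatives of $f$ and $H$ are taken at $\bar x(t)$, $\bar u(t)$, $p(t+1)$. The *maximum condition* at time $\theta$ is

$$H(\theta,\bar x(\theta),\bar u(\theta),p(\theta+1))=\max_{v\in U(\theta)}H(\theta,\bar x(\theta),v,p(\theta+1)).\tag{4}$$

The *second-order condition* at time $\theta$ is

$$p^T(\theta+1)\sigma=0\ \Longrightarrow\ \sigma^T\Psi(\theta+1)\sigma\ge0\tag{5}$$

for all $\sigma=f(\theta,\bar x(\theta),v)-\bar x(\theta+1)$ with $v\in U(\theta)$.

Condition (4) under convexity assumptions goes back to Halkin [2] and Holtzman [3]. Second-order conditions under smoothness or weakened convexity assumptions can be found in [4–6]. Mingaleeva and Shvartsman [1] state that (4) and (5) hold at a locally optimal process whenever $f$ is continuous, the sets $U(t)$ are closed, and the velocity sets $f(t,\bar x(t),U(t))$ are convex.

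In [1], recursion (3) is printed with $+H_{xx}$. The minus sign is needed: for $x(1)=u$, $x(2)=x^2(1)$, and $\varphi(x)=x$, the plus sign gives $\Psi(1)=-2$ at the global minimum. We always use (3).

With this correction, the argument in [1] is valid for a process that is optimal among all processes with nearby *trajectories*. For locally optimal processes, it tacitly requires nearby velocities to be produced by nearby controls. The following one-step examples show that both conclusions can fail.

**Example 1.** Let $n\ge1$ and $U=\{u=(u_0,\dots,u_n):|u|=1,\ u_0\ge0\}$, and let

$$x(1)=(u_1,\dots,u_{n-1},\,u_0+u_n),\qquad \varphi(x)=x_n+\sum_{i<n}x_i^2 .$$

Every linear image of $U$ in $\mathbb R^n$ is convex. Indeed, from any point of the half-ball $\operatorname{co}U$ one can move along the kernel of the map, without decreasing $u_0$, until the sphere is reached. The cost equals $1+u_0(1-u_0)+u_n(1-u_n)$, so $\bar u=(0,\dots,0,1)$ is strictly locally optimal. But $H=-(u_0+u_n)$ equals $-1$ at $\bar u$ and $1$ at $-\bar u$. Thus (4) fails.

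**Example 2.** Let $U=\{ww^T:w\in\mathbb R^3,\ |w|=1\}$, $x(1)=(u_{12},u_{22})$, and $\varphi(x)=x_1^2-x_2^2$. The velocity set is the disc $x_1^2\le x_2(1-x_2)$. The cost equals $u_{22}(u_{11}-u_{22})$, so $\bar u=\operatorname{diag}(1,0,0)$ is locally optimal. Here $p(1)=0$ and (4) holds. For $v=\operatorname{diag}(0,1,0)$, however, $\sigma^T\Psi(1)\sigma=-2$. Thus (5) fails.

We now describe the control sets for which such examples are impossible. A nonempty compact set $U$ is *in convex position* if each of its points is an extreme point of $K=\operatorname{co}U$. Every compact subset of a Euclidean sphere has this property. Any compact set acquires it when $|u|^2$ is adjoined as a further coordinate, so systems polynomial in the control fit this setting once the monomials are treated as controls.

Let $\delta(U)$ be the least dimension of a face of $K$ that is not a point. Here $K$ counts as a face, and $\delta(U)=\infty$ for a singleton. We say that $U$ is *$n$-convex* if all its linear images in $\mathbb R^n$ are convex. This means precisely that the convexity hypothesis of [1] holds for every control-affine system with $n$ state variables and control set $U$.

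**Theorem 1.** *Let $(\bar x,\bar u)$ be locally optimal in problem (1), and let $\theta\in[0,N]$. Suppose that $U=U(\theta)$ is compact and in convex position and that $f(\theta,\bar x(\theta),\cdot)$ is affine on $U$.*

*(a) If $n<\delta(U)$, then (4) and (5) hold at time $\theta$.*

*(b) If $n=\delta(U)$, then (5) holds at time $\theta$ in each of the following cases: (i) condition (4) holds at time $\theta$ and $p(\theta+1)\ne0$; (ii) $U$ is $n$-convex and the process is strictly locally optimal.*

Example 2 has $n=\delta(U)=2$ and a $2$-convex control set (see the proof of Theorem 3). Hence the provisos in (b) cannot be omitted. The next theorem shows that the bound in (a) is exact for each individual control set.

**Theorem 2.** *Let $U$ be compact and in convex position.*

*(a) If $n\ge\delta(U)$, then there is a one-step problem (1) with control set $U$, affine $f$, and convex quadratic $\varphi$ in which a strictly locally optimal process violates (4).*

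*(b) The set $U$ is $n$-convex if $n<\delta(U)$, and it is not $n$-convex if $n>\delta(U)$.*

For this class, therefore, the statements of [1] become true with one more dimension of convexity: $(n+1)$-convexity implies $n<\delta(U)$. Convex position cannot be dropped. Adding the center to a sphere changes neither its convex hull nor its images of lower dimension, but creates an isolated control.

Call a compact set in convex position *$n$-critical* if it is $n$-convex and $\delta(U)=n$. By Theorems 1 and 2, these are exactly the sets in convex position for which the convexity hypothesis holds for every control-affine system in $\mathbb R^n$ while (4) fails for some such system.

The hemisphere in Example 1 is $n$-critical and has dimension $n$, but the failure occurs on its boundary. Our main result gives the size of the smallest counterexample when the control set is a manifold without boundary, as it is for regular equality constraints.

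**Theorem 3.** *Let $n\ge2$. The least dimension of an $n$-critical compact $C^\infty$ submanifold without boundary of a Euclidean sphere (of any dimension) is*

$$2n-2\quad\text{if } n\in\{2,3,5,9\},\qquad 2n-1\quad\text{otherwise}.$$

The minimum is attained by the real, complex, quaternionic, and octonionic projective planes in the four exceptional cases. In all other cases it is attained by the manifold of orthonormal pairs in $\mathbb R^{n+1}$.

Let us indicate the closest earlier work. Levin, Kileel, and Boumal [7] showed that a given parametrization carries local minima to local minima for all costs exactly when it is open. Our criterion concerns the weaker conclusions (4) and (5), and all linear maps at once.

Theorem 1(a) rests on Dubins' description of the extreme points of a section [8]. Images of caps were used in a similar way for numerical ranges in [9]. For linear programs on Stiefel manifolds, Song and Xia [10] gave dimension bounds under which the convex relaxation is exact and local optimality conditions imply global optimality. Convexity of the images of the projective planes is known [11–13], and the use of topology in the borderline dimension appears in Barvinok's paper [14].

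The lower bound in Theorem 3 uses ideas from the theory of tight and taut submanifolds [15]. Its dichotomy parallels Thorbergsson's classification of highly connected taut submanifolds [16], which we do not use. To our knowledge, Theorem 1(b), Theorem 2(a), the second assertion of Theorem 2(b), and Theorem 3 are new.

## 2. PROOF OF THE MAIN RESULTS

Throughout, $U$ is compact and in convex position, and $K=\operatorname{co}U$. If $F$ is a face of $K$, then $U\cap F$ is the set of extreme points of $F$, and $\delta(U\cap F)\ge\delta(U)$. If $\dim F=\delta(U)$, then all proper faces of $F$ are points, so the relative boundary $\partial F$ lies in $U$.

We shall also use the following separation property. Let $V$ be an open neighborhood of $\bar u\in U$. The extreme point $\bar u$ does not belong to the compact set $\operatorname{co}(U\setminus V)$. Hence there is an affine function $\ell$ such that

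$$\ell(\bar u)=0,\qquad \ell>1\ \text{ on } U\setminus V.\tag{6}$$

**Lemma 1** (see [8]). *Let $B$ be an affine map, let $u$ be an extreme point of $K\cap B^{-1}(y)$, and let $F$ be the face of $K$ containing $u$ in its relative interior. Then $B$ is injective on $F$. In particular, $\dim F\le\dim BK$.*

**Proof.** Otherwise, $B$ is constant on a segment in $F$ with midpoint $u$. ∎

**Lemma 2.** *Let $B:\mathbb R^m\to\mathbb R^j$ be affine. Suppose that $\dim BK<\delta(U)$ or that $U$ is $(j+1)$-convex. Then, for any $\bar u,v\in U$ and any open neighborhood $V$ of $\bar u$,*

$$B\bar u+s(Bv-B\bar u)\in B(U\cap V)\quad\text{for all small } s\ge0 .$$

**Proof.** Take $\ell$ as in (6), and put $u_s=\bar u+s(v-\bar u)\in K$. For small $s$ we have $\ell(u_s)\le1$. It suffices to find $u\in U$ with $Bu=Bu_s$ and $\ell(u)\le\ell(u_s)$.

In the first case, minimize $\ell$ over $K\cap B^{-1}(Bu_s)$. The minimum is attained at an extreme point, which belongs to $U$ by Lemma 1. In the second case, the image of $U$ under $(B,\ell)$ is convex and therefore contains $(Bu_s,\ell(u_s))$. ∎

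**Proof of Theorem 1.** Put $\bar y=\bar x(\theta+1)$, and let $B$ be an affine map equal to $f(\theta,\bar x(\theta),\cdot)$ on $U$. Let $J(y)$ be the cost obtained by starting from $y$ at time $\theta+1$ and applying the remaining controls $\bar u(t)$. By the chain rule and (2), (3), the function $J$ has gradient $-p(\theta+1)$ and Hessian $\Psi(\theta+1)$ at $\bar y$. Thus, for $v\in U$ and $\sigma=Bv-\bar y$,

$$J(\bar y+s\sigma)-J(\bar y)=-s\,p^T(\theta+1)\sigma+\tfrac12s^2\sigma^T\Psi(\theta+1)\sigma+o(s^2).\tag{7}$$

Local optimality implies that $J(Bu)\ge J(\bar y)$ for all $u\in U$ near $\bar u(\theta)$.

If $n<\delta(U)$, then Lemma 2 shows that (7) is nonnegative for small $s\ge0$. This gives (4) and (5) and proves (a).

In case (i) of (b), let $F$ be the face of $K$ on which $p^T(\theta+1)Bu$ is maximal. It contains $\bar u(\theta)$ and every $v$ with $p^T(\theta+1)\sigma=0$. Moreover, $\dim BF\le n-1<\delta(U\cap F)$. Lemma 2, applied to $U\cap F$, and formula (7) give (5).

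In case (ii), let $p^T(\theta+1)\sigma=0$ and $\sigma\neq0$. Let $z(u)\in\mathbb R^n/\mathbb R\sigma\cong\mathbb R^{n-1}$ be the class of $Bu-\bar y$. Take a small open neighborhood $V$ of $\bar u(\theta)$ that does not contain $v$, and choose $\ell$ as in (6). The image of $U$ under $(z,\ell)$ is convex and contains $(0,0)$ and $(0,\ell(v))$. Hence it contains $(0,1)$.

So there is $u\in U\cap V$, different from $\bar u(\theta)$, with $Bu=\bar y+s\sigma$ for some real $s$. Strict optimality gives $J(Bu)>J(\bar y)$, and in particular $s\ne0$. As $V$ shrinks, $s$ tends to zero, and (7) yields (5). ∎

**Proof of Theorem 2.** (a) Let $F$ be a face of dimension $j=\delta(U)\le n$, and let $c$ be a relative interior point of $F$. Then $c\notin U$. Choose affine functions $z_1,\dots,z_{j-1},\zeta$ on $\mathbb R^m$ that vanish at $c$ and form a coordinate system on the affine hull $\operatorname{aff}F$. Put $z=(z_1,\dots,z_{j-1})$.

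The line $\Lambda=\operatorname{aff}F\cap\{z=0\}$ meets $\partial F\subset U$ at two points $a_\pm$ with $\pm\zeta(a_\pm)>0$. Set

$$Z=U\cap\{\zeta=0\},\qquad Z_0=Z\cap\{z=0\}.$$

The compact set $\operatorname{co}Z_0$ does not meet $\Lambda$. Indeed, a common point would have to be $c$. Since $F$ is a face, $c$ would then be a convex combination of points of $Z_0\cap F$, and this set is empty.

Consequently, there is an affine function $\ell$ that vanishes on $\Lambda$ and exceeds $1$ on $Z_0$. By compactness, for large $T>0$ the function $\psi=\ell+T|z|^2$ exceeds $1$ on $Z$. Also, $\psi(a_\pm)=0$. For $q\in\mathbb R^m$, put

$$\psi_q(u)=\psi(u)+\langle q,u-c\rangle,\qquad \mu_\pm(q)=\min\{\psi_q(u):u\in U,\ \pm\zeta(u)\ge0\}.$$

For $q$ in a small ball about zero, we have $\mu_\pm(q)<1/2$ and $\psi_q>1/2$ on $Z$. Therefore, all minimizers in the definition of $\mu_\pm(q)$ lie outside $Z$ and are local minimizers of $\psi_q$ on $U$.

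The functions $\mu_\pm$ are finite and concave, hence differentiable almost everywhere. At a point of differentiability, any minimizer $u_\pm$ satisfies $u_\pm-c=\nabla\mu_\pm(q)$, so it is unique. Since $u_+\ne u_-$, the continuous function $\mu_+-\mu_-$ does not vanish identically on the ball. We can thus choose $q$ so that both minimizers are unique and, say, $\mu_+(q)>\mu_-(q)$.

Consider the problem in $\mathbb R^n$ with

$$x(1)=\bigl(z(u),0,\dots,0,\ \ell(u)+\langle q,u-c\rangle\bigr),\qquad \varphi(x)=x_n+T\sum_{i<n}x_i^2 .$$

Its cost is $\psi_q(u)$, and the control $u_+$ is strictly locally optimal. Let $x_\pm$ be the terminal states corresponding to $u_\pm$. By the convexity of $\varphi$,

$$p^T(1)(x_--x_+)\ge\varphi(x_+)-\varphi(x_-)>0 .$$

Hence (4) fails at $u_+$.

(b) If $n<\delta(U)$, then Lemma 1 gives $BU=BK$ for every linear map $B$ into $\mathbb R^n$. Now suppose that $n>j=\delta(U)$ and that $U$ is $n$-convex. Then $U$ is $(j+1)$-convex. The second case of Lemma 2 and formula (7) show that (4) holds at every locally optimal process of every one-step control-affine problem in $\mathbb R^j$ with smooth cost. This contradicts (a). ∎

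**Proof of Theorem 3.** Put $k=n-1\ge1$.

*Step 1. The examples.* We begin with an observation. Suppose that $\delta(U)=n$ and that $U$ is not $n$-convex. Take a linear map $B$ into $\mathbb R^n$ and a point $c\in BK\setminus BU$. By Lemma 1, there is an $n$-dimensional face $F$ that $B$ maps injectively onto a convex body with $c$ in its interior. Hence the continuous map

$$\gamma:U\to S^k,\qquad \gamma(u)=\frac{Bu-c}{|Bu-c|},\tag{8}$$

restricts to a homeomorphism of $\partial F$ onto $S^k$.

Let $U$ be the set of $(n+1)\times2$ matrices $(a,b)$ with orthonormal columns. It is a compact manifold of dimension $2n-1$ lying on a sphere, and $K$ is the unit ball of the operator norm. By the singular value decomposition, each point of $K$ belongs to $U$, or is interior to $K$, or, after right multiplication by an orthogonal matrix, is relatively interior to a face

$$F_a=\{(a,b):b\perp a,\ |b|\le1\},\qquad |a|=1 .$$

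Thus $\delta(U)=n$.

Suppose that $U$ is not $n$-convex. Right multiplication by an orthogonal matrix preserves $U$, so we may assume that the face in (8) is some $F_a$. Rotations of $\mathbb R^{n+1}$ move $\partial F_a$ within $U$ onto any $\partial F_{a'}$. Therefore, $\gamma$ is not null-homotopic on any $\partial F_{a'}$.

Write $B(a,b)=B_1a+B_2b$, and choose a unit vector $a'$ orthogonal to a nonzero vector in $\ker B_2$. Then $B$ is not injective on the ball $F_{a'}$, so $B(\partial F_{a'})=BF_{a'}$. This is a convex set not containing $c$. Hence $\gamma$ is null-homotopic on $\partial F_{a'}$, a contradiction. So $U$ is $n$-critical.

Next, let $k\in\{1,2,4,8\}$, and let $\mathbb F$ be the normed real division algebra of dimension $k$. Let $U$ be the set of Hermitian $3\times3$ matrices $X$ over $\mathbb F$ with $X^2=X$ and $\operatorname{tr}X=1$. This is the projective plane $\mathbb FP^2$. It has dimension $2k=2n-2$ and lies on the sphere $\operatorname{tr}X^2=1$.

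By the spectral theorem for Euclidean Jordan algebras [17], $K$ consists of the positive semidefinite elements of trace one. Its faces, corresponding to ranks $1$, $2$, and $3$, are points, balls of dimension $k+1$, and $K$ itself. Thus $\delta(U)=n$.

If $U$ were not $n$-convex, the map (8) would pull the generator of $H^k(S^k;\mathbb Z_2)$ back to a nonzero class with zero square. This is impossible, because $H^*(U;\mathbb Z_2)=\mathbb Z_2[\alpha]/(\alpha^3)$ with $\deg\alpha=k$ [18]. So $U$ is $n$-critical.

*Step 2. Hessians of affine functions.* From now on, $U$ is an arbitrary $n$-critical compact smooth $d$-dimensional submanifold without boundary of the unit sphere $S\subset\mathbb R^m$. If $h$ is affine and $u$ is a critical point of $h|_U$, we write $A_h(u)$ for the Hessian, regarded as a symmetric operator on $T_uU$. We prove three properties.

(P1) *If $A_h(u)$ is positive definite on a subspace $L\subset T_uU$ of codimension at most $k-1$, then $u$ is a global minimizer of $h$ on $U$.*

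Choose an affine map $z:\mathbb R^m\to\mathbb R^{k-1}$ with $z(u)=0$ whose differential on $T_uU$ has kernel $L$. For large $T$, the function $h+T|z|^2$ has a positive definite Hessian at its critical point $u$, and hence a local minimum on $U$. Apply Theorem 1(a) to the one-step problem with $x(1)=(z,h)\in\mathbb R^k$ and $\varphi(x)=x_k+T\sum_{i<k}x_i^2$. This is allowed because $k<\delta(U)$. Here $H=-h$, so (4) is the assertion of (P1).

(P2) *If $A_h(u)$ is positive semidefinite, then $u$ is a global minimizer of $h$ on $U$.*

The affine function $\rho(v)=1-\langle u,v\rangle$ equals $|v-u|^2/2$ on $S$, so $A_\rho(u)=I$. Apply (P1) to $h+\varepsilon\rho$ and let $\varepsilon\downarrow0$.

(P3) *The least and the greatest eigenvalues of $A_h(u)$ each have multiplicity at least $k$.*

Let $\lambda$ be the least eigenvalue. For small $\varepsilon>0$, the Hessian of $h-(\lambda+\varepsilon)\rho$ is negative definite on the $\lambda$-eigenspace and positive definite on its orthogonal complement. The point $u$ is not a minimizer of this function, so (P1) shows that the eigenspace has dimension at least $k$. For the greatest eigenvalue, replace $h$ by $-h$.

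*Step 3. The inequality $d\ge2k$.* Let $F$ be a face of dimension $k+1$. Its relative boundary $\Sigma$ lies in $U\subset S$, so $\Sigma$ is the round $k$-sphere $S\cap\operatorname{aff}F$. We have $F\ne K$, since otherwise $U=\Sigma$, and this sphere is not $n$-convex. Hence there is an affine function $\ell$ that is nonnegative on $U$, vanishes on $F$, and does not vanish identically on $U$.

For $u\in\Sigma$, the operator $A_\ell(u)$ is positive semidefinite and annihilates $T_u\Sigma$. It is nonzero, since otherwise (P2) applied to $-\ell$ would give $\ell=0$ on $U$. By (P3), its rank is at least $k$. Therefore $d\ge2k=2n-2$.

*Step 4. The case of equality.* Suppose that $d=2k$. It remains to show that $k\in\{1,2,4,8\}$.

Let $\nu$ be the normal bundle of $\Sigma$ in $U$. It has rank $k$, and $A_\ell(u)$ is positive definite on $\nu_u$. Use the exponential map to identify a closed neighborhood $O$ of $\Sigma$ in $U$ with a disc bundle in $\nu$. We take $O$ so thin that $\ell$ has a positive definite Hessian along every fiber. In particular, $\ell>0$ on $O\setminus\Sigma$.

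In fact, $\ell>0$ on all of $U\setminus\Sigma$. Suppose that $v\in U\setminus\Sigma$ and $\ell(v)=0$. Then $v\notin\operatorname{aff}F$, so some affine function vanishes on $F$ and is negative at $v$. On the set $U'=U\cap\{\ell=0\}$, this function has local but nonglobal minima at the points of $\Sigma$. Since $\delta(U')\ge k+1>1$, this contradicts Theorem 1(a) with one state variable.

Let $\mathcal G$ be the space of affine functions vanishing on $F$. For $g\in\mathcal G$, the gradient of $g|_U$ along $\Sigma$ is a section $s_g$ of $\nu$. Note that $s_\ell=0$.

For each $u\in\Sigma$, the map $g\mapsto s_g(u)$ takes $\mathcal G$ onto $\nu_u$. Indeed, a vector of $T_uU$ parallel to $\operatorname{aff}F$ is also tangent to $S$, and hence belongs to $T_u\Sigma$. Thus no nonzero vector of $\nu_u$ is annihilated by all $dg$.

**Claim 1.** *Some section $s_g$ has a zero without vanishing identically.*

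Suppose the contrary. Choose $g_1,\dots,g_k\in\mathcal G$ whose sections form a basis at one point of $\Sigma$. No nontrivial linear combination of these sections can have a zero, so they form a basis at every point. Hence $G=(g_1,\dots,g_k):U\to\mathbb R^k$ is a submersion near $\Sigma$, and its zero set coincides with $\Sigma$ in some neighborhood of $\Sigma$.

The set $\{u\in U:\ell(u)\le\varepsilon\}$ lies in this neighborhood for small $\varepsilon>0$. Consequently, the image $Y\subset\mathbb R^{k+1}$ of $U$ under $(G,\ell)$ does not contain $(0,\varepsilon)$ for small $\varepsilon>0$.

On the other hand, since $G$ is a submersion, there are points $u_\pm\in U$ with $G(u_+)=-G(u_-)\ne0$. They lie outside $\Sigma$, so $\ell(u_\pm)>0$. The midpoint of their images is $(0,\eta)$ with $\eta>0$. The set $Y$ is convex by $n$-convexity, and it contains the origin. It therefore contains $(0,\varepsilon)$ for all $\varepsilon\in[0,\eta]$. This contradiction proves the claim.

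Fix $g$ as in Claim 1.

**Claim 2.** *Every zero $u$ of $s_g$ is nondegenerate. For every $T$, it is a nondegenerate critical point of $(g+T\ell)|_U$ of index $k$.*

In the decomposition $T_uU=T_u\Sigma\oplus\nu_u$, we have

$$A_{g+T\ell}(u)=\begin{pmatrix}0&C^T\\ C&D+TD_0\end{pmatrix},$$

where $C$ is the derivative of $s_g$ at $u$ and $D_0$ is positive definite.

If $C=0$, then this operator is positive semidefinite for large $T$. By (P2), $g+T\ell\ge0$ on $U$. All points of $\Sigma$ are then minimizers, so $s_g=s_{g+T\ell}$ vanishes identically, contrary to the choice of $g$.

Thus $C\ne0$, and the operator is indefinite for every $T$. By (P3), it has one negative and one positive eigenvalue, each of multiplicity $k$. It is therefore invertible and has index $k$. Its invertibility implies that of $C$, which proves the claim.

**Claim 3.** *The section $s_g$ has exactly one zero.*

By Claim 2 and compactness, the zeros are finite in number. Take $T$ so large that $g+T\ell$ exceeds $1$ outside the interior of $O$ and has a positive definite Hessian along the fibers of $O$.

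Add a small linear function so that the resulting function $h$ is a Morse function on $U$ with a unique global minimizer. Almost every linear function will do, by Sard's theorem and the differentiability argument in the proof of Theorem 2. If the perturbation is small enough, then $h$ retains the two properties above and satisfies $h<1/2$ on $\Sigma$. Moreover, each zero of $s_g$ gives rise to its own critical point of $h$ of index $k$ with value less than $1/2$.

Choose a regular value $r\in(1/2,1)$, and put $P=\{u\in U:h(u)\le r\}$. This set lies in $O$ and meets each fiber in a convex set containing the center. It therefore deformation retracts onto $\Sigma$, and its Euler characteristic is $1+(-1)^k$.

Every critical point of $h$ in $P$ has index at most $k$, because the Hessian is positive definite along the fiber. By (P1), the only critical point of index less than $k$ is the global minimizer. If $M$ is the number of critical points of index $k$ in $P$, then Morse theory [19] gives

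$$1+(-1)^kM=1+(-1)^k .$$

Hence $M=1$, and $s_g$ has at most one zero. It has at least one by Claim 1. This proves Claim 3.

We have obtained a vector bundle of rank $k$ over $S^k$ with a section that has exactly one zero, and this zero is nondegenerate. The top Stiefel–Whitney class counts such zeros modulo $2$, so it is nonzero. By the theorem of Bott and Milnor [20], a real vector bundle over $S^k$ can have a nonzero $k$th Stiefel–Whitney class only if $k\in\{1,2,4,8\}$.

Thus $d\ge2n-2$ in all cases, and $d\ge2n-1$ unless $n\in\{2,3,5,9\}$. The manifolds of Step 1 attain these bounds. ∎
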